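# A Short Proof of the Local Trapping Property of the EM Algorithm over Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The EM algorithm is the standard method for fitting a Gaussian mixture, but its result depends on where it starts. Zhang, Dai and Tung showed that a run cannot leave a region whose boundary has lower likelihood than the current configuration. Their proof joins consecutive iterates by a two-part path and analyzes each part with matrix calculations. We give a proof that needs no such calculation. We mix the weighted data gradually into the current model and let the M-step draw the path. The likelihood along this path is bounded in one line, using only the two inequalities that make EM monotone.

## 1. Introduction

The EM algorithm (Dempster et al., 1977) is usually restarted many times, and all runs but the best are discarded. To abandon a poor run early, one needs to know where it can end. The main theorem of Zhang et al. (2008, Theorem 1), on which their pruning method is built, answers this question. If a closed region contains the current configuration, and the likelihood on its boundary is below the current value, then the run ends in that region.

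Monotonicity alone does not give this, since an iteration might jump over the boundary. One must join consecutive iterates by a continuous path on which the likelihood never falls below its starting value.

In this paper, we interpolate the *input* of the M-step instead of its output. Applied to the current model, the M-step returns the current configuration. Applied to the weighted data, it returns the next one. Applied to mixtures of the two, it returns a path between them, and its own optimality supplies the likelihood bound.

Section 2 recalls the model and discusses earlier work. Section 3 contains the proof. Section 4, on which the proof does not depend, examines the convergence premise of the original theorem. Section 5 concludes.

## 2. Model and Related Works

This section fixes the notation, proves the two textbook inequalities we need, and reviews the known arguments.

### 2.1. Gaussian Mixture Model

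A configuration $\Theta=\{\mu_j,\Sigma_j,\pi_j\}_{j=1}^k$ is a point of the solution space $\mathcal S=\mathbb R^{(d^2+d+1)k}$. It is *valid* if the weights $\pi_j$ are positive with sum one and each $\Sigma_j$ is symmetric positive definite. A valid $\Theta$ defines a distribution on labelled points $(x,j)$ and a log likelihood for the data $x_1,\dots,x_n\in\mathbb R^d$:

$$p_\Theta(x,j)=\pi_j\,\mathcal N(x;\mu_j,\Sigma_j),\qquad \ell(\Theta)=\sum_i\ln\sum_j p_\Theta(x_i,j).$$

Up to a common additive constant, the quantities $L(\Theta,\Psi(\Theta))$ and $L(\Theta^t,\Phi^t)$ of Zhang et al. (2008) are $\ell(\Theta)$ and $\ell(\Theta^t)$. We assume that the data do not lie in an affine hyperplane. Otherwise every updated covariance is singular and EM is undefined.

### 2.2. EM Algorithm

The E-step forms the *weighted data* $q_\Theta$. This distribution gives the labelled point $(x_i,j)$ mass $\tau_{ij}/n$, where $\tau_{ij}=p_\Theta(x_i,j)/\sum_l p_\Theta(x_i,l)>0$.

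The M-step takes a distribution $q$ on labelled points and returns the configuration $M(q)$ that lists the mean, covariance and probability of each label. We apply it only to *regular* $q$, meaning that second moments are finite, every label has positive probability, and no label is concentrated on an affine hyperplane. Then $M(q)$ is valid. The distributions $p_\Theta$ and $q_\Theta$ are regular, as are their mixtures, and

$$M(p_\Theta)=\Theta,\qquad M(q_{\Theta^t})=\Theta^{t+1}.$$

For valid $\Theta,\Theta'$ and regular $q$, the two steps satisfy

$$\ell(\Theta')-\ell(\Theta)\ \ge\ n\,\mathbb E_{q_\Theta}\ln\frac{p_{\Theta'}}{p_\Theta},\tag{E}$$

$$\mathbb E_q\ln p_{M(q)}\ \ge\ \mathbb E_q\ln p_{\Theta'}.\tag{M}$$

For (E), the $i$th term of the left side is $\ln\sum_j\tau_{ij}\,p_{\Theta'}(x_i,j)/p_\Theta(x_i,j)$, and Jensen's inequality applies. For (M), the function $\ln(p_{M(q)}/p_{\Theta'})$ has degree at most two in $x$ for each label. Its expectation under $q$ therefore equals its expectation under $p_{M(q)}$, which is a Kullback–Leibler divergence and hence nonnegative.

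### 2.3. Trapping Arguments and Damped EM

Zhang et al. (2008), continuing their work on k-means (Zhang et al., 2006), first interpolate the inverse covariances. They then move the means linearly and the weights geometrically while refitting the covariances. The verification requires concavity of the log determinant, a trace identity and a determinant comparison under a rank-one update. We keep only their final step, that a path leaving a region must meet its boundary.

Jacobson and Fessler (2007) proved a general trapping result for majorize-minimize algorithms whose surrogates satisfy a connectedness condition, such as convexity. For Gaussian mixtures, checking that condition is the substance of the problem, since the EM surrogate is not concave in $(\mu,\Sigma,\pi)$. The standard remedy gives the shortest alternative proof we know. One writes the labelled model as an exponential family, shows that the natural parameter domain and the log partition function are convex, and maps a line segment continuously back to $\mathcal S$. All of this comes on top of (E) and (M), and our proof omits it.

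The points of our path are the damped updates of online EM (Sato & Ishii, 2000; Cappé & Moulines, 2009). Amid and Warmuth (2020) observed that such an update does not lower the likelihood of its batch, so the inequality in Lemma 1, which we prove in full, is known. Corduneanu and Jaakkola (2002) used a related interpolation between two data sources to follow fixed points of EM. Our contribution is the observation that sweeping the damping parameter from 0 to 1 proves the trapping theorem.

Table 1 collects the notation.

*Table 1: Notation*

| Symbol | Meaning |
|---|---|
| $\ell(\Theta)$ | log likelihood of configuration $\Theta$ |
| $p_\Theta$ | model distribution on labelled points |
| $q_\Theta$ | weighted data produced by the E-step |
| $M(q)$ | configuration fitted to $q$ by the M-step |

## 3. Local Trapping Property

This section proves the theorem of Zhang et al. (2008).

**Theorem 1** *Let $R\subseteq\mathcal S$ be a closed set containing the current configuration $\Theta^t$, $t\ge0$. Suppose that $\ell(\Theta)<\ell(\Theta^t)$ for every valid $\Theta$ on the boundary of $R$. Then all later iterates and all their limit points lie in $R$. In particular, a local optimum to which the run converges lies in $R$.*

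Given a valid configuration $\Theta$, define

$$q_s=(1-s)\,p_\Theta+s\,q_\Theta,\qquad \Theta(s)=M(q_s),\qquad 0\le s\le 1.$$

This is a path of valid configurations from $\Theta$ to its EM update. It is continuous, because the moments of $q_s$ on each label are affine in $s$ and the label probabilities are positive.

**Lemma 1** *For every $s\in[0,1]$, we have $\ell(\Theta(s))\ge\ell(\Theta)$.*

**Proof:** We may assume $s>0$. Let $f=\ln(p_{\Theta(s)}/p_\Theta)$. Since $\Theta(s)=M(q_s)$ and $\Theta=M(p_\Theta)$, inequality (M) gives $\mathbb E_{q_s}f\ge0$ and $\mathbb E_{p_\Theta}f\le0$. Together with (E), this yields

$$0\ \le\ (1-s)\,\mathbb E_{p_\Theta}f+s\,\mathbb E_{q_\Theta}f\ \le\ s\,\mathbb E_{q_\Theta}f\ \le\ \frac sn\big(\ell(\Theta(s))-\ell(\Theta)\big).\qquad\square$$

**Proof for Theorem 1:** Join $\Theta^t,\Theta^{t+1},\dots$ by these paths. By Lemma 1 and induction, $\ell\ge\ell(\Theta^t)$ along the whole curve. The curve thus starts in $R$ and never meets the boundary, so it stays in $R$. Since $R$ is closed, it also contains the limit points. $\square$

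The proof gives two small gains over the original one.

First, it uses the boundary condition only at valid configurations. On the original path, the weights $(\pi_j^t)^{1-\beta}(\pi_j^{t+1})^\beta$ sum to less than one for $0<\beta<1$ whenever the weights change. That argument therefore needs the condition at invalid configurations too.

Second, it uses no convexity of the parameter set. It applies unchanged to any constrained model whose M-step is optimal, is continuous in the moments and satisfies $M(p_\Theta)=\Theta$. An example is the model with prescribed determinants $|\Sigma_j|$, where the M-step rescales each covariance. Its natural parameters form a nonconvex set for $d\ge2$.

## 4. Convergence in a Maximal Region

Zhang et al. (2008) call a region satisfying the hypothesis of Theorem 1 *maximal*, and word the conclusion as convergence to a local optimum in it. Convergence to a local optimum is a premise adopted in their Section 2.2, and their proof establishes where the limit lies. Section 3 thus proves their full theorem under their premise. For completeness, we show that the premise can fail, and then prove a correct form of it.

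Take $d=1$, $k=2$, the data $\{-1,1\}$, and $R=\mathcal S$, whose boundary is empty. For $0\le m<1$, consider equal weights, means $\pm m$ and variances $1-m^2$. One iteration replaces $m$ by $\tanh(m/(1-m^2))$. For $m>0$ this exceeds $m$, so the iterates increase to 1 and the variances collapse. The point $m=0$ is fixed, but it is not a local maximum, since $\ell=\text{const}+m^4/3+O(m^6)$ on this family.

Both phenomena are classical (Wu, 1983; McLachlan & Peel, 2000). Degenerate runs must therefore be excluded, and "local optimum" must be read as a fixed point of EM, in agreement with the stopping rule of Zhang et al. Nothing else is needed.

**Theorem 2** *In the setting of Theorem 1, suppose that the run has a valid limit point $\Theta^*$. This is automatic if the valid configurations of $R$ form a compact set. Then the run converges to $\Theta^*\in R$, which is a fixed point of EM and a stationary point of $\ell$.*

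The argument is the standard one of Absil et al. (2005); for EM, see also Kunstner et al. (2021) and Noll (n.d.). It uses the gradient inequality of Łojasiewicz (1965): if $g$ is real analytic near $z^*$, there are $c>0$ and $\gamma\in(0,1)$ such that $|g(z)-g(z^*)|^{1-\gamma}\le c\|\nabla g(z)\|$ near $z^*$.

**Proof:** Theorem 1 gives $\Theta^*\in R$ and the claim about compactness. The valid configurations form an open subset of an affine space, in which we take derivatives. On this set $\ell$ is analytic and the EM map $T\Theta=M(q_\Theta)$ is continuous.

Let $K(\Theta,\Theta')=\mathbb E_{p_\Theta}\ln(p_\Theta/p_{\Theta'})$. This function is smooth and nonnegative, and it vanishes exactly on the diagonal. There its Hessian in the second argument is the Fisher information of the labelled model, which is positive definite.

Since $q_\Theta$ and $p_{T\Theta}$ share their moments up to order two on each label, the right side of (E) equals $nK(T\Theta,\Theta)-nK(T\Theta,\Theta')$. Setting $\Theta'=T\Theta$, and differentiating at the point of equality $\Theta'=\Theta$, give respectively

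$$\ell(T\Theta)-\ell(\Theta)\ge nK(T\Theta,\Theta),\qquad \nabla\ell(\Theta)=-n\nabla_2K(T\Theta,\Theta).\tag{1}$$

The gaps $e_r=\ell(\Theta^*)-\ell(\Theta^r)$ decrease to zero, so $\ell(T\Theta^*)=\ell(\Theta^*)$ by continuity. By (1), $T\Theta^*=\Theta^*$ and $\nabla\ell(\Theta^*)=0$. Taylor expansion in (1) now gives $a,b>0$ such that

$$\ell(T\Theta)-\ell(\Theta)\ge a\|T\Theta-\Theta\|^2,\qquad\|\nabla\ell(\Theta)\|\le b\|T\Theta-\Theta\|$$

on a ball $B$ centered at $\Theta^*$. We take its radius $\rho$ small enough for the gradient inequality to hold for $\ell$ on $B$.

If some $e_r=0$, then by (1) the run is constant from that point on. Otherwise, whenever $\Theta^r\in B$, concavity of $u\mapsto u^\gamma$ gives

$$e_r^\gamma-e_{r+1}^\gamma\ \ge\ \gamma\,\frac{e_r-e_{r+1}}{e_r^{1-\gamma}}\ \ge\ \frac{\gamma a}{bc}\,\|\Theta^{r+1}-\Theta^r\|.$$

Choose $r$ with $\|\Theta^r-\Theta^*\|+\frac{bc}{\gamma a}e_r^\gamma<\rho$. By induction and telescoping, the rest of the run stays in $B$ and has finite length. Hence it converges, and its limit is $\Theta^*$. $\square$

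## 5. Conclusion

We have proved the local trapping property from the two inequalities behind the monotonicity of EM. At $s=1$, the proof of Lemma 1 is the usual proof that an iteration does not lower the likelihood. Letting $s$ vary shows, with one extra term, that an iteration cannot leave a maximal region.

## References

Absil, P.-A., Mahony, R., & Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16, 531–547.

Amid, E., & Warmuth, M. K. (2020). Divergence-based motivation for online EM and combining hidden variable models. *UAI*. arXiv:1902.04107.

Cappé, O., & Moulines, E. (2009). On-line expectation–maximization algorithm for latent data models. *Journal of the Royal Statistical Society B*, 71, 593–613.

Corduneanu, A., & Jaakkola, T. (2002). Continuation methods for mixing heterogenous sources. *UAI*. arXiv:1301.0562.

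Dempster, A. P., Laird, N. M., & Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B*, 39, 1–38.

Jacobson, M. W., & Fessler, J. A. (2007). An expanded theoretical treatment of iteration-dependent majorize-minimize algorithms. *IEEE Transactions on Image Processing*, 16, 2411–2422.

Kunstner, F., Kumar, R., & Schmidt, M. (2021). Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent. *AISTATS*. arXiv:2011.01170.

Łojasiewicz, S. (1965). *Ensembles semi-analytiques*. IHES lecture notes.

McLachlan, G., & Peel, D. (2000). *Finite mixture models*. Wiley.

Noll, D. (n.d.). Convergence of the EM algorithm via proximal techniques. Preprint, Université de Toulouse.

Sato, M., & Ishii, S. (2000). On-line EM algorithm for the normalized Gaussian network. *Neural Computation*, 12, 407–432.

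Wu, C. F. J. (1983). On the convergence properties of the EM algorithm. *Annals of Statistics*, 11, 95–103.

Zhang, Z., Dai, B. T., & Tung, A. K. H. (2006). On the lower bound of local optimums in k-means algorithm. *ICDM* (pp. 775–786).

Zhang, Z., Dai, B. T., & Tung, A. K. H. (2008). Estimating local optimums in EM algorithm over Gaussian mixture model. *ICML* (pp. 1240–1247).
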